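# Maximum-weight edge-disjoint paths in Eulerian planar graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the weighted maximum edge-disjoint path problem in undirected planar graphs with integer edge capacities. We prove that the multicommodity flow relaxation has a constant integrality gap, with no congestion, whenever the total capacity at every node is even. More precisely, a randomized polynomial-time algorithm turns any fractional solution into a feasible routing that contains each demand with probability at least a constant times its fractional value. The same follows for all planar graphs whose capacities are at least 2. Séguin-Charbonneau and Shepherd proved a constant gap in the latter setting for unit weights, and asked about extensions to weights and to Eulerian graphs. Our theorem gives both at once.

**Keywords** Edge-disjoint paths · Integrality gap · Planar duality · Randomized rounding

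**Mathematics Subject Classification** 90C27 · 68W25 · 05C10

## 1 Introduction

An instance of the weighted maximum edge-disjoint path problem (weighted MEDP) consists of an undirected graph $G=(V,E)$, integer capacities $u(e)$, and node pairs $s_1t_1,\dots,s_kt_k$, called *demands*, with weights $w_i\ge 0$. A set of demands is *routable* if its pairs can be joined by paths that use each edge $e$ at most $u(e)$ times. We seek a routable set of largest weight. A routing has *congestion* $b$ if it is feasible for the capacities $bu$. The instance is *Eulerian* if the capacities at each node have an even sum. The standard relaxation, LP (1) in Sect. 3, routes a fraction $x_i$ of each demand.

The LP has integrality gap $\Omega(\sqrt n)$ on planar graphs of maximum degree 3, even for unit weights [12]. One way around this example is to allow congestion. For unit weights in planar graphs, Chekuri, Khanna and Shepherd [6] obtained a constant gap with congestion 4, and Séguin-Charbonneau and Shepherd [24] lowered the congestion to 2.

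Another way is to assume even degrees. For unit weights in Eulerian planar graphs, Kleinberg [15] gave an $O(\log^2 n)$-approximation, which Kawarabayashi and Kobayashi [14] improved to $O(\log n)$. Kleinberg and Tardos [16] had earlier reached a constant on mesh-like graphs.

The algorithms of [6,24] delete the flow crossing a sparse cut and charge it to demands on one side. This charging fails when the deleted demands are the heavy ones. The concluding section of [24] asks for a constant factor with weights and, separately, for a constant factor in Eulerian planar instances. We answer both questions.

**Theorem 1.1** *There are an absolute constant $c>0$ and a randomized polynomial-time algorithm with the following property. Given an Eulerian planar instance and a feasible solution $(x,f)$ of (1), it returns a routing of congestion 1 that contains each demand $i$ with probability at least $cx_i$. In particular, (1) has integrality gap at most $1/c$ on these instances, for all nonnegative weights.*

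Rounding a capacity of at least 2 down to an even number loses a factor of at most $3/2$. Hence we obtain the weighted form of the main theorem of [24].

**Corollary 1.2** *In planar graphs with all capacities at least 2, weighted MEDP has a constant integrality gap and a randomized constant-factor approximation algorithm. In every planar graph, one can find a routing of congestion 2 whose expected weight is a constant fraction of the LP optimum.*

The example of [12] shows that the parity assumption cannot simply be dropped from Theorem 1.1, and that congestion 2 is best possible in Corollary 1.2. Our constant $c$ is very small, and we do not estimate it.

With weights, constant gaps were known for trees [7], for outerplanar graphs [18], for instances that stay planar when the demand edges are added [22], and more generally for uncrossed planar flows [8]. The authors of [24] expected the weighted question to be related to embedding planar metrics in $\ell_1$. A constant-distortion embedding has since been announced [19]. We do not use it.

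**Overview of the approach**

A path can be rerouted by adding, modulo 2, the boundary of a set of faces. Rerouting all paths thus amounts to assigning a 0/1 vector to each face, and low congestion becomes a Lipschitz condition in the dual graph. This viewpoint is an abelian version of Schrijver's cohomology method [23].

We first obtain constant congestion (Sect. 4). We sample flow paths independently and discard a few, as in a contention resolution scheme [9]. The Lipschitz condition then holds between certain *anchor* faces of the remaining paths, and we repair it everywhere else. This step adapts Lipschitz truncation [1] and the extension method of Lang and Schlichenmaier [17].

We then remove the congestion (Sect. 5). The first result, applied to a thinned copy of $G$, gives a routing that is sparse at a large constant scale. We colour the faces with three colours at that scale and push the paths out of one colour at a time. Two families of curves remain. Even degrees let them cross without sharing edges.

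Sections 2 and 3 contain the tools and the preprocessing.

## 2 Routing through the planar dual

Let $G$ be a connected plane multigraph. We identify its edges with those of its dual $G^*$. Distances and diameters of sets of faces are measured in $G^*$, and balls are induced subgraphs of $G^*$. An edge *borders* a set of faces if one of its two faces is in the set.

Edge sets are added modulo 2. An *$st$-join* is an edge set whose odd-degree nodes are $s$ and $t$ (none if $s=t$). It contains an $s$–$t$ path. For a set $Y$ of faces, let $\partial Y$ be the set of edges with exactly one face in $Y$. If $J$ is an $st$-join, so is $J+\partial Y$.

For a dual walk $\pi$, let $\langle J,\pi\rangle$ be the parity of the number of times $\pi$ uses an edge of $J$. We call $J$ *twisted* in a subgraph $H$ of $G^*$ if $\langle J,\gamma\rangle=1$ for some cycle $\gamma$ of $H$. For an $st$-join, this means that $\gamma$ separates $s$ from $t$. If $H$ has a spanning tree of depth $\ell$, we may take $\gamma$ to be a fundamental cycle, of length at most $2\ell+1$. If $J$ is not twisted in $H$, then $\langle J,\pi\rangle$ depends only on the ends of the walk $\pi$ in $H$.

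### 2.1 Results we use

A set of faces is *$(r,D)$-scattered* if it is a union of *blocks* of diameter at most $D$ at pairwise distance greater than $r$.

**Theorem 2.1** *For every integer $r\ge1$, the following can be computed in polynomial time.*

*(a)* [3, Corollary 1.10 and Sect. 1.8], see also [13]. *A partition of the faces into three $(r,O(r))$-scattered sets.*

*(b)* [5, Theorem 1.2]. *A spanning forest $F_r$ of $G^*$ whose trees, called cells, are rooted and have depth at most $r$. For $\alpha\ge1$, faces at distance at most $\alpha r$ lie in cells at distance $O(\alpha)$ in $G^*/F_r$.*

*(c)* [4]. *A family of induced subgraphs of $G^*$, called clusters, each with a rooted spanning tree of depth $O(r)$. Every ball of radius $r$ lies in a cluster, and every face lies in at most 18 clusters.*

**Fact 2.2** [20], see also [11]. *Given a planar graph with a rooted spanning tree, one can find a tree decomposition in which every bag is the union of at most three root paths.*

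**Fact 2.3** (Important cuts [10, Sect. 8.2]) *Let $v\in V_0\subsetneq V$. There is a family of sets $U'$ with $v\in U'\subseteq V_0$, at most $4^\ell$ of which have $|\delta(U')|=\ell$, with the following property. Every connected $U$ with $v\in U\subseteq V_0$ lies in a member $U'$ with $|\delta(U')|\le|\delta(U)|$.*

We also use that a digraph of maximum out-degree $\Delta$ can be properly coloured with $2\Delta+1$ colours.

### 2.2 Levels

Fix a face $o$ and a node on it. The *inside* of a dual cycle $\gamma$ is the side that does not contain this node, and $U(\gamma)$ is the set of nodes inside. The edges of $\gamma$ form the cut $\delta(U(\gamma))$.

A *move* goes between two faces that share a node. The *depth* of a face is the least number of moves from $o$ to it. A *component of level $j$* is a maximal move-connected set $C$ of faces of depth at least $j$. We write $\operatorname{lev}(C)=j$, and $V(C)$ for the set of nodes on faces of $C$. The components form a rooted tree under inclusion.

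Let $h(v)$ be the largest depth of a face at node $v$. For each $j\le h(v)$, exactly one component $C_j(v)$ of level $j$ has $v$ among its nodes. The *spine* $\Gamma(v)$ is a fixed shortest sequence of moves from a deepest face at $v$ to $o$. Its face of depth $j$ lies in $C_j(v)$.

**Fact 2.4** *Let $\gamma$ be a dual cycle.*

*(a) A move-connected set of faces that avoids $\gamma$ lies, with all its nodes, on one side of $\gamma$.*

*(b) If $v\in U(\gamma)$, then $\gamma$ contains a face of $\Gamma(v)$.*

*(c) If all faces of $\gamma$ lie in a component $C$, then $U(\gamma)\subseteq V(C)$.*

Part (a) is the Jordan curve theorem, and it implies (b). Part (c) follows from (b), since the spine of a node outside $V(C)$ avoids $C$.

### 2.3 Cores

The next lemma extracts the part of a join that makes it twisted. It also shows that each join needs only two checks to control overloads by these parts. The top-down ordering in the proof is familiar from multiflows in trees [7].

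**Lemma 2.5** *Let $H$ be a connected subgraph of $G^*$, and let $\mathcal J$ be a weighted family of joins with weight at most 1 on each edge. One can choose a core $J^\circ\subseteq J\cap E(H)$ for each $J$ so that the following hold.*

1. *$J\setminus J^\circ$ is not twisted in $H$, and $J^\circ=\emptyset$ if $J$ is not twisted in $H$.*
2. *For any rooted spanning tree $T$ of $H$ of depth at most $\ell$, where $\ell\ge1$, one can give each $J$ at most two lists, each a subfamily of $\mathcal J$ of weight $O(\ell)$, with this property. Let $\pi$ be a root path of $T$ or an edge of $H$. Then every nonempty set of joins whose cores all meet $\pi$ is contained in a list of one of its members.*

*Proof* Contracting the connected components of $G-E(H)$ gives the plane dual $H^*$ of $H$. There, $J\cap E(H)$ is a join between the images of the ends of $J$. Let $J^\circ$ be a simple path in it between these images. The remaining edges have even degrees in $H^*$, so they cross every cycle of $H$ evenly. If $J$ is not twisted, the two images coincide. This proves 1.

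The edges outside $T$ form a spanning tree of $H^*$, whose fundamental cuts have size at most $2\ell+1$. Root this tree. The *apex* of a nonempty core is the lowest common ancestor of its nodes.

Let $H^+$ be the barycentric subdivision of $H$. Its vertices are the vertices of $H$, the edge midpoints and the nodes of $H^*$. Extend the subdivided tree $T$ to span $H^+$ by attaching every other vertex as a leaf to a vertex of $H$. Take the tree decomposition of Fact 2.2 and root it. Each bag has at most $3(\ell+1)$ midpoints and at most three nodes of $H^*$.

View each core as a path in $H^+$, and delete its apex if it lies on the path. At most two *pieces* remain. If a piece contains a node $v$ of $H^*$, then its core crosses the fundamental cut just above $v$. Hence the joins with a piece meeting a given bag have weight $O(\ell)$. For each piece of $J$, give $J$ the list of joins that have a piece meeting the highest bag met by that piece.

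All midpoints of $\pi$ lie in one bag. For each join in the given set, choose a piece meeting this bag. The highest bags of these pieces are all ancestors of this bag. The bags met by a piece form a subtree, so every chosen piece meets the lowest of these ancestors. □

## 3 Weighted MEDP: the LP relaxation and preprocessing

Let $\mathcal P_i$ be the set of simple $s_i$–$t_i$ paths. The relaxation is

$$
\begin{aligned}
\max\ &\sum_i w_ix_i\\
\text{s.t. }\ &x_i=\sum_{P\in\mathcal P_i}f(P)\le1 &&1\le i\le k,\\
&\sum_{P\ni e}f(P)\le u(e)&&e\in E,\\
&f\ge0 .
\end{aligned}\tag{1}
$$

It can be solved in polynomial time, with a support of polynomial size. Paths of different demands are regarded as distinct.

Take an Eulerian planar instance. Delete loops and edges of capacity 0, and treat each connected component separately. No edge carries more than $k$ units of flow, so we may lower every capacity to at most $k+1$ while keeping its parity. Replace capacities by parallel unit edges. Move each terminal to a new node attached by two parallel edges.

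Replace each node of degree $d>8$ by a $d\times d$ grid with doubled edges. Attach its $d$ edges, in cyclic order, to the top row, and add a third copy of a perfect matching of that row. All degrees are now even and at most 8. Flow that passed through the node follows its two columns and is spread evenly over the $d$ rows. This puts at most 1 on each column and at most $1/2$ on each row. We then decompose each commodity into paths again.

Contracting the grids maps edge-disjoint paths back to a feasible routing. It therefore suffices to prove Theorem 1.1 for connected Eulerian plane graphs with unit capacities and maximum degree at most 8.

## 4 The constant congestion algorithm

We start with a weaker statement that needs no parity assumption.

**Theorem 4.1** *Let $G$ be a connected plane graph with unit capacities and maximum degree at most 8, and let $(x,f)$ be feasible for (1). One can sample in polynomial time a routing of congestion $O(1)$ that contains each demand $i$ with probability $\Omega(x_i)$.*

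By splitting nodes into trees and dividing $f$ by 8, we assume in this section that the maximum degree is at most 3. Distinct faces that share a node then share an edge, so depth is distance from $o$.

Let $C$ be a component of level $j\ge1$. Both $C$ and its complement are connected in $G^*$, so $Z(C):=\partial C$ is a cycle of $G$. Its nodes are the nodes of $V(C)$ that have a face outside $C$, and they satisfy $h(v)=j$. Every path from $V(C)$ to $V\setminus V(C)$ meets $Z(C)$. The cycles of distinct components are edge-disjoint. An edge is *interior* to $C$ if both its faces are in $C$.

### 4.1 Sampling and tests

Sample each support path $P$ independently with probability $\varepsilon f(P)$, where $\varepsilon$ is a small constant. For an integer $\ell\ge1$, a *test of order $\ell$* is a set of support paths of total flow at most $\ell$. For example, the paths meeting a given set of $\ell$ edges form such a test. The path $P$ *fails* the test if at least $\ell$ members other than $P$ are sampled. This has probability at most $(\varepsilon\ell)^\ell/\ell!\le(e\varepsilon)^\ell$, independently of whether $P$ is sampled.

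We will give each $P$ a collection of $O(4^\ell)$ tests of each order $\ell$, chosen independently of $\varepsilon$ and of the sample. We discard a sampled path only if it fails one of its tests. For small $\varepsilon$, a union bound shows that $P$ is sampled and *survives* with probability at least $\varepsilon f(P)/2$.

The first test of $P$ has order 1 and consists of the paths of its own demand. We discard $P$ if it fails this test. Each demand $i$ then has at most one survivor, and it has one with probability at least $\varepsilon x_i/2$. It remains to define the other tests and to route the survivors.

### 4.2 Phase 1: stubs

Let $s$ be an end of a support path $P$. Its *ceiling* $D$ is the component of least level with $s\in V(D)$ and $V(P)\not\subseteq V(D)$, if one exists. For a component $C\subseteq D$ with $s\in V(C)$, let $\lambda(C)$ be the size of a minimum cut between $V(C)$ and $V\setminus V(D)$. Choose $C$ to minimize
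$$j^*=\operatorname{lev}(C)+2\lambda(C).$$
If $D$ exists and $j^*\le h(s)$, call $s$ *deep* and let $s'$ be a node of $P$ on $Z(C_{j^*}(s))$. Otherwise put $s'=s$. In both cases, $C_j(s')=C_j(s)$ for $j\le h(s')$.

The *anchors* of this end are the faces of $\Gamma(s')$ at depth $h(s')$ and, if $D$ exists, at depth $\operatorname{lev}(D)$. Treat the other end $t$ in the same way. The *middle segment* $R_P$ is the subpath of $P$ between $s'$ and $t'$.

**Lemma 4.2** *Every dual cycle $\gamma$ separating $s'$ from $t'$ contains a face of $\Gamma(s')$ or $\Gamma(t')$ within distance $3|\gamma|$ of an anchor on that spine.*

*Proof* Let $\ell=|\gamma|$, and say $s'\in U(\gamma)$. Let $d$ be the depth of a face of $\gamma$ on $\Gamma(s')$. All depths on $\gamma$ differ from $d$ by less than $\ell$. We may assume $h(s')>d+3\ell$.

The component $C'=C_{d+\ell}(s)$ avoids $\gamma$, so $V(C')\subseteq U(\gamma)$. As $t'\notin U(\gamma)$, the ceiling $D$ exists and $\operatorname{lev}(D)\le d+\ell$. If $\operatorname{lev}(D)\ge d-\ell$, we are done.

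Otherwise $\gamma$ lies in $D$, and $V(C')\subseteq U(\gamma)\subseteq V(D)$. Then $\lambda(C')\le\ell$, so $j^*\le d+3\ell<h(s')\le h(s)$. Thus $s$ is deep and $h(s')=j^*$, a contradiction. □

**Lemma 4.3** *With $O(4^\ell)$ further tests of each order $\ell$ per path, one can join $s$ to $s'$ and $t$ to $t'$ for all survivors with total congestion at most 14.*

*Proof* We achieve congestion 7 for the ends $s$. The ends $t$ are symmetric. Only deep ends matter. Write $D_P$, $C_P$ and $\lambda_P=\lambda(C_P)$ for the objects chosen above. The *window* of $P$ consists of the $\lambda_P+1$ components $C_j(s)$ with
$$\operatorname{lev}(C_P)+\lambda_P\le j\le\operatorname{lev}(C_P)+2\lambda_P.$$
We carry out the next two steps twice, once with $v_P=s$ and once with $v_P=s'$. Each run connects $v_P$ to $Z(C)$ for every $C$ in the window, with congestion 3.

*Selection.* For a component $D$ of positive level, let $S_D$ be the set of paths $Q$ kept so far with $v_Q\in V(D)$ and $D\subseteq D_Q$. We maintain that the nodes $v_Q$, $Q\in S_D$, have edge-disjoint paths to $V\setminus V(D)$.

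Scan the sampled paths by nondecreasing level of their ceilings. Keep $P$ if the invariant still holds for $D_P$, which is a maximum flow computation. The only other sets that change are those $S_D$ with $D\subset D_P$ and $v_P\in V(D)$. By the scanning order they are subsets of $S_{D_P}$, so the invariant holds for them too.

Suppose $P$ is discarded. By Menger's theorem, some connected $U$ with $v_P\in U\subseteq V(D_P)$ contains $v_Q$ for at least $|\delta(U)|$ other paths $Q\in S_{D_P}$. All these paths leave $V(D_P)$. So they all cross $\delta(U')$, where $U'\supseteq U$ is given by Fact 2.3 with $V_0=V(D_P)$. Thus $P$ fails the test of order $|\delta(U')|$ defined by this cut. We give $P$ all the tests arising from Fact 2.3. They appear only in the analysis.

*Escape.* We declare some components to be *gates*, starting with those of level 1. For a gate $A$, let $L_A$ be the edge-disjoint paths for $S_A$, each stopped at its first node on $Z(A)$. Their edges are interior to $A$.

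Let $A'$ be a gate and let $A$ be the nearest gate above it. If there is none, take $L_A$ to be empty. Scan the components strictly below $A'$ from the top down. At a component $C$, call $Q\in S_A$ *live* if its path in $L_A$ meets $V(C)$ and $Q$ owns no component between $A'$ and $C$. If some $Q$ is live, one such $Q$ becomes the *owner* of $C$. Otherwise $C$ becomes a gate, and a new scan starts below it.

For $Q\in S_A$, form $W_A(Q)$ from its path in $L_A$ as follows. For each component $C$ that $Q$ acquired in a scan of a child gate of $A$, delete the edges interior to $C$ and add $Z(C)$. These components are pairwise incomparable, and $W_A(Q)$ is connected and meets $Z(A)$.

No path of $L_A$ is live at a grandchild gate of $A$, so no retained edge of $L_A$ is interior to such a gate. The gates to which an edge is interior form a chain, and only the last two can retain it. Each cycle $Z(C)$ is added at most once. So the sets $W(Q)=\bigcup_A W_A(Q)$ have congestion at most 3.

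We claim that $W(Q)$ connects $v_Q$ to $Z(A)$ whenever $Q\in S_A$. Use induction from the lowest gates. Either $W_A(Q)$ contains $v_Q$, or it contains a cycle $Z(C)$ with $v_Q\in V(C)$ and $C$ below a child gate $A'$. In the second case $Q\in S_{A'}$, and the path from $v_Q$ to $Z(A')$ given by induction meets $Z(C)$. This proves the claim.

Next, some $C_j(v_P)$ with $\operatorname{lev}(D_P)\le j\le\operatorname{lev}(C_P)+\lambda_P$ is a gate. Otherwise all these components receive distinct owners in a single scan, and the owners' paths end outside $V(D_P)$. The last $\lambda_P+1$ of these paths meet $V(C_P)$ and are edge-disjoint, contrary to the definition of $\lambda_P$. For this gate $A$ we have $P\in S_A$, and the path from $v_P$ to $Z(A)$ meets every cycle of the window.

*Linking.* Scan the paths kept in both runs in the same order as before. Give each $P$ an unused component of its window. Suppose an earlier $Q$ took a component in this window. Then, in the first run, $Q\in S_{D_P}$ and $v_Q\in V(C_P)$. By the invariant, there are at most $\lambda_P$ such paths, so a component is available. Its cycle connects the routes from $s$ and $s'$. The congestion is at most $3+3+1$. □

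### 4.3 Phase 2 and the overall routing

In this subsection $r$ ranges over the powers of two from 1 to the number of faces. A *step of scale $r$* is a single dual edge or a path within one cell of $F_r$. By Theorem 2.1(b), faces at distance at most $\alpha r$, where $\alpha\ge1$, are joined by $O(\alpha)$ such steps. An *$(m,r)$-walk* consists of at most $m$ steps of scales $r/2$, $r$ or $2r$. We omit the scale $1/2$.

**Lemma 4.4** *For each constant $m$ there is a constant $M$ such that $O(\ell)$ further tests of each order $\ell$ per path ensure the following. If $\pi$ is an $(m,r)$-walk between anchors of survivors, then $\langle R_P,\pi\rangle=1$ for at most $Mr$ survivors $P$.*

*Proof* Fix $r$ and take the clusters of Theorem 2.1(c) for radius $4mr$. Let $\Omega$ be a cluster with root $c$.

For each of the three scales $r'$, the cells of $F_{r'}$ that meet $\Omega$ are at distance $O(1)$ from the cell of $c$ in $G^*/F_{r'}$. So they all lie in one tree rooted at $c$ of depth $O(r)$. Let $H$ be a ball about $c$ of radius $O(r)$ that contains $\Omega$ and these three trees. Extend each tree to span $H$ by joining every missing face to a neighbour closer to $c$. The depths remain $O(r)$.

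Apply Lemma 2.5 in $H$, with each of these trees, to the middle segments of support paths that are twisted in $\Omega$, weighted by $f$. Give the other segments empty cores. Then no $R_P\setminus R_P^\circ$ is twisted in $\Omega$.

We give $P$ two kinds of tests, all of the same order $\Theta(r)$, and discard it if it fails one:

- its lists, for each cluster in which $R_P$ is twisted;
- for each of its anchors $a$ and each cluster containing $a$, the paths that meet the root path of $a$ in that cluster's own spanning tree.

By Lemma 4.2, a cluster in which $R_P$ is twisted contains one of $O(r)$ fixed spine faces. So $P$ receives $O(r)$ tests at this scale.

Now let $\pi$ join anchors $a$ and $a'$ of survivors. It has length at most $4mr$, so it lies in some cluster $\Omega$. Let $\pi'$ be the walk from $a$ to $a'$ along their root paths in $\Omega$. Then
$$\langle R_P,\pi\rangle=\langle R_P^\circ,\pi\rangle+\langle R_P\setminus R_P^\circ,\pi'\rangle .$$
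By the second kind of test, only $O(r)$ survivors meet $\pi'$. Each step of $\pi$ is a single edge or is covered by two root paths of one of the three trees. By Lemma 2.5 and the first kind of test, only $O(r)$ surviving cores meet it. □

*Proof of Theorem 4.1* By Lemma 4.3, it remains to reroute the middle segments. Let $S$ be the set of survivors, assumed nonempty. Let $\chi(e)\in\mathbb F_2^S$ indicate the segments that use $e$, and extend $\chi$ additively to dual walks. Write $|\cdot|$ for Hamming weight.

A map $g$ from faces to $\mathbb F_2^S$ defines joins $R_P+\partial Y_P$, where $Y_P=\{p:g(p)_P=1\}$. The number of these joins containing a dual edge $e=pq$ is its *load*
$$|\chi(e)+g(p)+g(q)| .$$
We construct $g$ with all loads $O(1)$.

Let $d(p)$ be the distance from $p$ to the nearest anchor of a survivor, and let $\Lambda\ge4$ be a constant chosen below. Let $r(p)$ be the largest power of two $r\ge1$ with $\Lambda r\le d(p)$, or 1 if there is none. Choose a walk $\pi_p$ from a nearest anchor to $p$ with $O(\Lambda)$ steps of scale $r(p)$. Put $g_0(p)=\chi(\pi_p)$.

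For each $r$, take the three colours of Theorem 2.1(a) with parameter $5r$. Intersect each block with $\{p:\Lambda r\le d(p)<2\Lambda r\}$, and call the nonempty results *patches*. For a patch $B$, fix $c\in B$ and let $N(B)$ be the set of faces within distance $2r$ of $B$.

Each $p\in N(B)$ is reached from $c$ by a walk $\omega_p$ of $O(1)$ steps of scale $r$. These walks lie in a ball of radius $\beta r$ about $c$, where $\beta$ does not depend on $\Lambda$. Choose $\Lambda>\beta+3(2\beta+1)$. By Lemma 4.2, no surviving segment is twisted in this ball. Hence $g_B(p):=g_0(c)+\chi(\omega_p)$ satisfies
$$\chi(e)+g_B(p)+g_B(q)=0\quad\text{for all } e=pq \text{ with } p,q\in N(B).\tag{2}$$
On $N(B)$ we have $r(p)\in\{r/2,r,2r\}$. Apply Lemma 4.4, with $m=O(\Lambda)$, to the walk formed by $\pi_c$, $\omega_p$ and $\pi_p$. This gives
$$|g_0(p)+g_B(p)|\le Mr\quad\text{for all }p\in N(B).\tag{3}$$

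Start with $g=g_0$. Process the patches in nine rounds, according to their colour and to $\log_2r$ modulo 3. Within a round, the sets $N(B)$ are disjoint. We maintain $|g(p)+g_0(p)|=O(r(p))$. By (3), each round therefore has an integer constant $M'$ with $|g(p)+g_B(p)|\le M'r$ on $N(B)$.

Order $S$, and let $[y]_n$ be the vector that keeps only the first $n$ ones of $y$. Changing one coordinate of $y$ changes at most two coordinates of $[y]_n$. So
$$\big|[y]_n+[y']_{n'}\big|\le2|y+y'|+|n-n'|.\tag{4}$$
On $N(B)$, replace $g(p)$ by
$$g_B(p)+[g(p)+g_B(p)]_{n(p)},\qquad n(p)=M'\max\{0,\operatorname{dist}(p,B)-1\}.$$
By (3), the invariant persists with a larger constant.

The value of $g$ is unchanged at distance $2r$ from $B$, so only edges with both faces in $N(B)$ are affected. By (2) and (4), the new load of such an edge is at most twice its old load plus $M'$. If the edge borders $B$, its new load is 0.

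Thus every edge bordering a patch has load 0 after some round. Every other edge $pq$ has $r(p)=r(q)=1$, so its initial load is at most $M$ by Lemma 4.4. After nine rounds, all loads are $O(1)$. □

## 5 The congestion 1 algorithm

Now let $G$ be connected and Eulerian, with unit capacities and maximum degree at most 8. Let $K$ be a large integer, to be fixed in Sect. 5.3. Until then, constants and $O(\cdot)$ bounds do not depend on $K$.

### 5.1 Sparse routings

A family of edge sets is *$b$-sparse* if each edge lies in at most $b$ of them and each cell of $F_K$ shares edges with at most $b$ of them.

**Proposition 5.1** *There is a constant $b_0$ such that one can sample a $b_0$-sparse routing containing each demand $i$ with probability $\Omega(x_i/K)$.*

*Proof* For a support path $P$, let $Y$ be the set of faces whose root path in $F_K$ meets $P$ an odd number of times. The join $P+\partial Y$ avoids $F_K$. It contains an edge $pq$ only if $P$ meets that edge or the root path of $p$ or of $q$. Choosing a path in each such join moves the flow into $G-E(F_K)$ with load at most $2K+1$. This graph is connected, since $F_K$ contains no dual cycle. Divide the flow by $2K+1$ and apply Theorem 4.1 there. □

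### 5.2 Clearing a block

The next lemma removes a sparse family from a block by giving its members different level curves around the block.

**Lemma 5.2** *For all constants $\alpha,b$ there are positive integers $\alpha'=\alpha'(\alpha)$ and $b'=b'(\alpha,b)$ such that the following holds for $K\ge2b'+8$.*

*Let $B$ be a set of faces of diameter at most $\alpha K$. Let $N$ be the set of faces within distance $K$ of $B$, and let $\hat B\supseteq N$ be the ball of radius $\alpha'K$ about a face $c\in B$. Let $\varphi$ be an integer function on faces that changes by at most 1 across each edge and satisfies $|\varphi-\operatorname{dist}(\cdot,B)/2|\le2$ on $N$. Let $\mathcal J$ be a $b$-sparse family with no member twisted in $\hat B$.*

*Then one can find sets $J'=J+\partial Y_J$, for $J\in\mathcal J$, such that:*

1. *$J'$ differs from $J$ only on edges with both faces in $N$, and $J'=J$ unless $J$ has an edge in $\hat B$;*
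2. *no $J'$ has an edge bordering $B$;*
3. *each edge lies in $J'\setminus J$ for at most one $J$, and only if $\varphi$ changes across it;*
4. *each cell shares edges with $J'\setminus J$ for at most $b'$ sets $J$.*

*Proof* By Theorem 2.1(b), the cells meeting $N$ lie in a ball $\Pi$ of $G^*/F_K$ about the cell of $c$, of radius $\eta=O(\alpha+1)$. With $\alpha'=3(\eta+1)$, all cells of $\Pi$ lie in $\hat B$.

Define $y_J(p)=\langle J,\pi\rangle$, where $\pi$ is any walk from $c$ to $p$ in $\hat B$. An edge of $\hat B$ belongs to $J$ exactly when $y_J$ changes across it.

Say that $J$ is *present* at a cell of $\Pi$ if $y_J$ is not identically zero there. All faces of this cell can be reached from $c$ through a fixed collection of at most $\eta+1$ cells and $\eta$ other edges. Hence at most $(2\eta+1)b$ sets are present at it.

A *region* of $J$ is a connected component of the subgraph of $\Pi$ induced by the cells where $J$ is present. By Fact 2.2, $\Pi$ has a tree decomposition with bags of size at most $3(\eta+1)$. Each bag meets at most $b':=3(\eta+1)(2\eta+1)b$ regions, counted over all $J$. Intersection graphs of subtrees are chordal. So we can number the regions from $\{2,\dots,b'+1\}$ so that regions sharing a cell get different numbers.

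Let $Y_J$ consist of the faces $p\in N$ such that $y_J(p)=1$ and $\varphi(p)$ is at most the number of the region of $J$ containing $p$.

At distance $K$ from $B$ we have $\varphi>b'+1$. Also $y_J=0$ if $J$ has no edge in $\hat B$. These two facts give 1. Within distance 1 of $B$ we have $\varphi\le2$. There the indicator of $Y_J$ equals $y_J$, which gives 2.

Suppose $pq\in J'\setminus J$. Then $y_J(p)=y_J(q)=1$, and exactly one of $p,q$ is in $Y_J$. Both faces lie in the same region of $J$. So $\varphi(p)\ne\varphi(q)$, and the region has number $\min\{\varphi(p),\varphi(q)\}$. This determines $J$, proving 3. It also shows that $J$ is present at the cell of $p$, proving 4. □

Parity enters only through the next lemma. It is a dual form of the sum-and-difference argument for Eulerian two-commodity flows [21].

**Lemma 5.3** *Let $\mu,\nu$ be functions on faces that change by at most 1 across each edge. There are integer functions $\varphi,\psi$ with $|\varphi-\mu/2|\le2$ and $|\psi-\nu/2|\le2$ such that across each edge exactly one of them changes, and it changes by 1.*

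*Proof* Since $G$ is Eulerian, $G^*$ is bipartite. Call its two classes even and odd. Let $\theta_\pm(p)$ be the largest integer that has the parity of $p$ and is at most $(\mu(p)\pm\nu(p))/2$. Across an edge, each of $\theta_+,\theta_-$ changes by an odd integer of absolute value less than 3, and hence by $\pm1$. Take $\varphi=(\theta_++\theta_-)/2$ and $\psi=(\theta_+-\theta_-)/2$. □

### 5.3 The overall routing

Lemma 5.2 does not apply near a short dual cycle that separates the ends of a path. The next lemma says that, away from six places per path, we can keep the other paths away from such cycles. Its proof is in Sect. 5.4. Distances from a path are measured from the faces of its edges.

**Lemma 5.4** (Isolation) *Let $\kappa\ge2$ be an integer. Each path $P$ can be given at most six faces, called marks, and a set $I(P)$ of $O(\kappa)$ faces, each within distance $12\kappa$ of a mark. These depend only on $P$ and $\kappa$, and have the following property.*

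*For all integers $b,L\ge1$, any family of paths of congestion $b$ can be split into $O(b\kappa(L+\kappa))$ classes as follows. Suppose a dual cycle $\gamma$ of length at most $\kappa$ separates the ends of a member $P$ and avoids $I(P)$. Then there is a dual cycle $\gamma'$ of length at most $\kappa$ through a mark of $P$ such that:*

1. *every face within distance $\kappa$ of $\gamma$ is strictly inside $\gamma'$;*
2. *every other path in the class of $P$ has no node inside $\gamma'$ or is at distance more than $L$ from $\gamma$.*

*Proof of Theorem 1.1* Start with the paths of Proposition 5.1. Several times below we split the current family into a bounded number of classes and keep one uniformly at random. We call this a *selection*.

*Step 1: three colours.* Partition the faces into three $(5K,\alpha_1K)$-scattered sets, where $\alpha_1$ is a constant. Put $\kappa=2\alpha'(\alpha_1)K+1$. Take the marks of Lemma 5.4, repeating some so that each path has six. We enlarge the third colour so that it contains every face within distance $13\kappa$ of a mark of a remaining path. The method is the finite union argument for asymptotic dimension [2].

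For $i=1,\dots,6$, suppose the current third colour $X$ is $(5K,D)$-scattered. Apply Theorem 2.1(a) with parameter $10K+D+26\kappa$. Choose one of the three resulting sets at random, and keep the paths whose $i$th mark lies in it. The $13\kappa$-neighbourhood $X'$ of this set is $(10K+D,O(D+\kappa))$-scattered. Each block of $X$ is within distance $5K$ of at most one block of $X'$. Merging each such pair shows that $X\cup X'$ is $(5K,O(D+\kappa))$-scattered. Replace $X$ by $X\cup X'$.

The final set $X_3$ is $(5K,\alpha_3K)$-scattered for a constant $\alpha_3$. Let $X_1,X_2$ be the first two colours with $X_3$ removed. For a block $B$ of any of the three colours, $\hat B$ denotes the ball of Lemma 5.2.

Put $\kappa_3=2\alpha'(\alpha_3)K$. Take the clusters of Theorem 2.1(c) for radius $\kappa_3$, and let $\kappa'=O(K)$ exceed twice their depth. For each block $B$ of $X_3$, fix a cluster $\Omega_B\supseteq\hat B$.

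*Step 2: isolation.* Make two selections using Lemma 5.4. The first uses $\kappa$ and $L=3\kappa+\kappa_3$. The second uses $\kappa'$ in place of $\kappa$, and $L=\kappa'$. Write $I(P)$ and $I'(P)$ for the respective sets of faces. For each remaining path $P$ we now maintain a join $J_P$, initially $P$ itself. Whether $J_P$ is twisted in a given subgraph never changes.

*Step 3: the first two rounds.* Apply Lemma 5.3 to $\min\{K,\operatorname{dist}(\cdot,X_2)\}$ and $\min\{K,\operatorname{dist}(\cdot,X_3)\}$ to obtain $\varphi$ and $\psi$.

Call a block $B$ of $X_1$ or $X_2$ *skipped* if some join is twisted in $\hat B$. In round 1, apply Lemma 5.2 to all other blocks of $X_1$, using the function $\lfloor\operatorname{dist}(\cdot,B)/2\rfloor$. In round 2, do the same for $X_2$, using $\varphi$.

Within a round, all changes are computed from the same family and made simultaneously. The sets $N$ are more than $3K$ apart, so each edge and each cell is affected by at most one block. Hence the family stays $O(1)$-sparse.

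*Step 4: disjoint cores.* In each cluster, apply Lemma 2.5 to the current joins with uniform constant weights. Each list has $O(K)$ members.

Suppose $J_P$ and another join $J_Q$ are both twisted in a cluster $\Omega$. Then $\Omega$ contains a cycle $\gamma$ of length at most $\kappa'$ that separates the ends of $P$. The original path $Q$ uses an edge of $\Omega$, and both faces of this edge are within distance $\kappa'$ of $\gamma$. So $Q$ rules out the conclusion of Lemma 5.4, and $\gamma$ must meet $I'(P)$.

Thus each join is twisted together with another in only $O(K)$ clusters. Draw an arc from it to all other members of its lists in those clusters. The out-degrees are $O(K^2)$. Colour this digraph and make a selection. By Lemma 2.5, the remaining cores in any one cluster are edge-disjoint.

*Step 5: the third round.* For each block $B$ of $X_3$, take the cores in $\Omega_B$. Apply Lemma 5.2 to the sets $J_P\setminus J_P^\circ$, using $\psi$. Add the resulting boundaries to the full joins $J_P$, simultaneously for all blocks. Properties 1 and 3 of that lemma still hold for the full joins. On edges bordering $B$, the new $J_P$ agrees with its core.

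Finally, choose in each join a path between its ends.

The parameters $\alpha$ and $b$ in all three rounds do not depend on $K$. We can therefore fix $K$ as an absolute constant large enough for Lemma 5.2. Each path then passes all selections with constant probability, so demand $i$ is routed with probability $\Omega(x_i)$. Every step takes polynomial time.

*The paths are edge-disjoint.* Every edge $e$ falls under one of three cases.

Suppose $e$ borders a block $B$ of $X_3$. Then only cores in $\Omega_B$ can use it, and these are disjoint.

Suppose $e$ borders a block of $X_1$ or $X_2$ that was not skipped. Just after that block's round, no join contains $e$. Later, $e$ can be added to one join in round 2 if $\varphi$ changes across it, and to one join in round 3 if $\psi$ does. By Lemma 5.3, only one of these is possible.

Suppose $e$ borders a skipped block $B$. Then $\hat B$ contains a cycle $\gamma$ of length at most $\kappa$ separating the ends of a path $P$ that remained after Step 2. The centre of $\hat B$ is outside $X_3$, so it is more than $13\kappa$ from every mark of $P$. Hence $\gamma$ avoids $I(P)$. Take $\gamma'$ from Lemma 5.4. Both faces of $e$ are within distance $\kappa$ of $\gamma$, so $e$ is inside $\gamma'$. We show that the final path of a member $Q\ne P$ cannot use $e$. Lemma 5.4 leaves two possibilities.

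- *$Q$ is more than $L$ from $\gamma$.* By Lemma 5.2(1), the three rounds extend $J_Q$ by distances at most $\kappa$, $\kappa$ and $\kappa_3$. So $J_Q$ stays more than $\kappa$ from $\gamma$, and $e\notin J_Q$.
- *$Q$ has no node inside $\gamma'$.* The faces of $\gamma'$ are within distance $\kappa$ of a mark. They therefore lie in $X_3$, more than $K$ from $X_1\cup X_2$. Rounds 1 and 2 do not affect the edges of $\gamma'$, and round 3 can only remove them from joins. So $J_Q$ never contains one, and the final path stays outside $\gamma'$.

In each case, at most one final path uses $e$. □

### 5.4 Proof of Lemma 5.4

Call a dual cycle *short* if its length is at most $\kappa$. Since $\kappa$ is a constant in our applications, the short cycles can be listed in polynomial time.

Let $s$ be an end of $P$, and put $d_0=\min_{v\in V(P)}h(v)$. For a short cycle $\gamma$ with $s$ inside, let $d(\gamma)$ be the least depth of a face of $\gamma$ on $\Gamma(s)$. All depths on $\gamma$ are within $\kappa/2$ of $d(\gamma)$.

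For $i=1,2$, choose such a cycle $\gamma_i$ with $d_i:=d(\gamma_i)$ as small as possible subject to $d_i\ge d_{i-1}+3\kappa$. Stop if none exists. The marks for this end are the faces of $\Gamma(s)$ at depths $d_0,d_1,d_2$, as far as these are defined. Put into $I(P)$ the faces of $\Gamma(s)$ whose depth is within $3\kappa$ of one of these depths. Faces that share a node are at distance at most 4, so these faces are within distance $12\kappa$ of a mark. Do the same at the other end.

Each path $Q$ *guards* the following cycles:

- the cycles $\gamma_2$ of its two ends;
- for each of the $2L+2\kappa+2$ deepest components $C$ with $V(Q)\subseteq V(C)$, a short cycle with $V(C)$ inside, if one exists, chosen to maximize the least depth of its faces.

Draw an arc from $Q$ to every other path that uses an edge of a cycle guarded by $Q$. The out-degrees are $O(b\kappa(L+\kappa))$. The classes are those of a proper colouring of this digraph.

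Let $\gamma$ be as in the lemma, and let $s$ be the end of $P$ inside it. Put $d=d(\gamma)$, and let $p$ be the face of $\Gamma(s)$ at depth $d$. Since $P$ uses an edge of $\gamma$, we have $d\ge d_0-\kappa$. Since $p\notin I(P)$, it follows in turn that $\gamma_1$ exists, that $\gamma_2$ exists, and that $d>d_2+3\kappa$.

Take $\gamma'=\gamma_2$. The faces within distance $\kappa$ of $\gamma$ lie in $C_{d-2\kappa}(s)$. This component avoids $\gamma_2$, so it lies inside $\gamma_2$ by Fact 2.4(a). This proves 1.

For 2, suppose another path $Q$ in the class of $P$ has a node inside $\gamma_2$ and is within distance $L$ of $\gamma$. As $P$ guards $\gamma_2$, the path $Q$ uses none of its edges. By Fact 2.4(c),
$$V(Q)\subseteq U(\gamma_2)\subseteq V(C_{d_2-\kappa}(s)).$$
Let $C$ be the deepest component with $V(Q)\cup\{s\}\subseteq V(C)$. Its level is at least $d_2-\kappa\ge d_1+2\kappa$, so $V(C)$ is inside $\gamma_1$.

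The path $Q$ has a node $v$ on a face within distance $L+\kappa$ of $p$. Thus $h(v)\le d+L+\kappa+1$, and $C_j(v)=C_j(s)$ for $0\le j\le d-L-\kappa$. Let $j_Q\le h(v)$ be the deepest level of a component containing all nodes of $Q$. Then
$$\operatorname{lev}(C)\ge\min\{j_Q,\ d-L-\kappa\}\ge j_Q-(2L+2\kappa+1).$$
So $Q$ guards a short cycle $\gamma_C$ with $V(C)$ inside. Because $\gamma_1$ was a candidate, all faces of $\gamma_C$ have depth at least $d_1-\kappa>d_0$. By Fact 2.4(c), every node inside $\gamma_C$ has $h>d_0$.

Hence $P$ has the node $s$ inside $\gamma_C$ and some node outside it, so $P$ uses an edge of $\gamma_C$. This gives an arc from $Q$ to $P$, a contradiction. □

## 6 Conclusions

The rounding never looks at the weights. It shows that, in an Eulerian planar instance, $cx$ lies in the convex hull of the routable sets for every feasible solution $(x,f)$ of (1).

Our algorithm is randomized, unlike that of [24], and it would be good to have a deterministic version with a moderate constant. We use planar duality throughout, so the proof does not cover node capacities or other minor-closed classes. Even degrees are needed only in Lemma 5.3. A substitute for that lemma would be the natural first step towards the weighted problem in 4-edge-connected planar graphs.

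## References

1. Acerbi, E., Fusco, N.: An approximation lemma for $W^{1,p}$ functions. In: Material Instabilities in Continuum Mechanics. Oxford University Press (1988)
2. Bell, G., Dranishnikov, A.: Asymptotic dimension. Topology Appl. **155** (2008)
3. Bonamy, M., Bousquet, N., Esperet, L., Groenland, C., Liu, C.-H., Pirot, F., Scott, A.: Asymptotic dimension of minor-closed families and Assouad–Nagata dimension of surfaces. J. Eur. Math. Soc. **26** (2024). arXiv:2012.02435
4. Busch, C., LaFortune, R., Tirthapura, S.: Sparse covers for planar graphs and graphs that exclude a fixed minor. Algorithmica **69** (2014)
5. Chang, H.-C., Conroy, J., Le, H., Milenković, L., Solomon, S., Than, C.: Shortcut partitions in minor-free graphs: Steiner point removal, distance oracles, tree covers, and more. In: Proc. SODA (2024). arXiv:2308.00555
6. Chekuri, C., Khanna, S., Shepherd, F.B.: Edge-disjoint paths in planar graphs with constant congestion. SIAM J. Comput. **39** (2009)
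7. Chekuri, C., Mydlarz, M., Shepherd, F.B.: Multicommodity demand flow in a tree and packing integer programs. ACM Trans. Algorithms **3** (2007)
8. Chekuri, C., Naves, G., Poremba, J., Shepherd, F.B.: Uncrossed multiflows and applications to disjoint paths. In: Proc. APPROX/RANDOM (2026). arXiv:2511.00254
9. Chekuri, C., Vondrák, J., Zenklusen, R.: Submodular function maximization via the multilinear relaxation and contention resolution schemes. SIAM J. Comput. **43** (2014)
10. Cygan, M., Fomin, F.V., Kowalik, Ł., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., Saurabh, S.: Parameterized Algorithms. Springer (2015)
11. Dujmović, V., Morin, P., Wood, D.R.: Layered separators in minor-closed graph classes with applications. J. Combin. Theory Ser. B **127** (2017)
12. Garg, N., Vazirani, V.V., Yannakakis, M.: Primal-dual approximation algorithms for integral flow and multicut in trees. Algorithmica **18** (1997)
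13. Jørgensen, M., Lang, U.: Geodesic spaces of low Nagata dimension. Ann. Fenn. Math. **47** (2022)
14. Kawarabayashi, K., Kobayashi, Y.: An $O(\log n)$-approximation algorithm for the edge-disjoint paths problem in Eulerian planar graphs. ACM Trans. Algorithms **9** (2013)
15. Kleinberg, J.: An approximation algorithm for the disjoint paths problem in even-degree planar graphs. In: Proc. FOCS (2005)
16. Kleinberg, J., Tardos, É.: Disjoint paths in densely embedded graphs. In: Proc. FOCS (1995)
17. Lang, U., Schlichenmaier, T.: Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions. Int. Math. Res. Not. (2005)
18. Naves, G., Shepherd, F.B., Xia, H.: Maximum weight disjoint paths in outerplanar graphs via single-tree cut approximators. arXiv:2007.10537
19. OpenAI: Planar graph metrics embed into $L_1$ with constant distortion. Preprint, github.com/openai/math (2026)
20. Robertson, N., Seymour, P.D.: Graph minors. III. Planar tree-width. J. Combin. Theory Ser. B **36** (1984)
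21. Rothschild, B., Whinston, A.: Feasibility of two commodity network flows. Oper. Res. **14** (1966)
22. Schlomberg, N., Thiele, H., Vygen, J.: Packing cycles in planar and bounded-genus graphs. arXiv:2207.00450
23. Schrijver, A.: Finding $k$ disjoint paths in a directed planar graph. SIAM J. Comput. **23** (1994)
24. Séguin-Charbonneau, L., Shepherd, F.B.: Maximum edge-disjoint paths in planar graphs with congestion 2. Math. Program., published online 20 May 2020
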